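# How Many Personalized Dose-response Functions Fit the Same Data?

Claude

*Autonomous unpublished manuscript*

## Abstract

In the semi-parametric instrumental variable model of Luo, Zhu, Zhang and Lin (2024), invalid instruments act on the outcome through an unknown subspace. Dimension reduction confines this subspace to a continuum of candidates, and a sparsity assumption selects one of them. We ask how many of the candidates actually fit the model. For a treatment with $N$ levels and a subspace of dimension $d$, the answer is governed by two explicit relations among the propensity scores, one linear and one exponential. In the absence of the first, at most $N^d$ candidates fit, and this bound is attained. In the absence of both, exactly one fits, for every outcome function and even if no instrument is valid. Conversely, each relation produces an ambiguous model. For a binary treatment with a single-index propensity score, the exceptional links are the solutions of a Riccati equation. Thus the probit link always identifies the model, whereas the logit link admits pairs of models with opposite effects for every subject. For normal and Poisson treatments with a meromorphic mean function, the exceptions are the Riccati solutions and the inverse square.

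**Keywords:** causal inference, functional equation, identified set, invalid instruments, sufficient dimension reduction

## 1. Introduction

Instrumental variable analysis is a standard way to learn a causal effect when some confounders are not recorded. Its weak point is the requirement that an instrument act on the outcome only through the treatment, which the analyst can rarely verify. A common remedy is to assume that the invalid instruments are outnumbered. This is the majority rule of Kang et al. (2016), which Guo et al. (2018) weakened to a plurality rule. Li and Guo (2020) extended the approach to nonlinear outcomes, and Mei et al. (2026) to multiple treatments.

Let $Y$ be the outcome, $T$ the treatment, and $X\in\mathbb R^p$ the candidate instruments. Luo et al. (2024) proposed the model

$$Y=g(T,\gamma_0^\top X)+\epsilon,\qquad E(\epsilon\mid X)=0,\qquad T\perp\!\!\!\perp X\mid\beta_T^\top X. \tag{1}$$

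The matrices $\gamma_0\in\mathbb R^{p\times d}$ and $\beta_T\in\mathbb R^{p\times d_T}$ are unknown, and the personalized dose-response function $g$ is unspecified. Write $U=\beta_T^\top X$ and $V=\gamma_0^\top X$. Sufficient dimension reduction recovers the spans of $\beta_T$ and $(\beta_T,\gamma_0)$, so it cannot distinguish $V$ from $V+CU$ for any matrix $C$. Luo et al. choose the sparsest of these candidates and justify the choice by a majority rule.

In a linear model such a rule is needed. If $E(T\mid X)=U$, then $aT+V$ and $(a-c)T+(V+cU)$ have the same conditional mean for every $c$. In general, however, it is not clear that a change of index can be compensated by a change of $g$. We therefore ask: **how many of the candidates $V+CU$ fit Model (1)?**

The answer need not be one or all. If $T$ is binary and $P(T=1\mid X)=e^U/(1+e^U)$, then

$$E(Te^{V}\mid X)=E\{(1-T)e^{V+U}\mid X\}. \tag{2}$$

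On the left, treatment raises the outcome of every subject. On the right, it lowers the outcome of every subject. We will see that these data have no third explanation, and that under a probit link no outcome model has a second one.

Our main results concern a treatment with $N$ levels whose propensity scores are locally linearly independent. We show that a continuum of explanations requires a linear relation among the scores, that otherwise there are at most $N^d$, and that more than one then requires an exponential relation. Neither $g$ nor the scores need be smooth. Both relations concern only the distribution of $(T,X)$, and we solve them for a binary treatment. One consequence is that the majority rule is never needed when $T$ is binary, $Y$ is bounded and $X$ has full support. We also classify the exceptional first stages for normal and Poisson treatments.

Identification from a nonlinear first stage is an old idea. Guo et al. (2022) use it for a homogeneous effect, with the direct effects confined to the span of basis functions supplied by the user. Gao and Wang (2023) use it for regressions of known functional form, and Pan et al. (2024) for heterogeneous effects with linear outcome equations. Escanciano et al. (2016) leave the link of a double-index model unknown, but that link absorbs the change from $V$ to $V+cU$ when the first stage is monotone in $U$. In our setting both $g$ and its index are unknown, and (2) shows that nonlinearity is not the right criterion.

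The closest mathematical result we know is due to Fan et al. (2003). They showed that the index of a smooth varying-coefficient linear model is unique unless the regression function is a special quadratic. This corresponds here to affine propensity scores, whereas we allow measurable ones. The contrast between logit and probit has an analogue for nonignorable missing data (Miao et al., 2016). To our knowledge, the count and the classifications below are new.

Section 2 describes the candidates, and Section 3 shows that ambiguity forces $g$ into a rigid form. Section 4 counts the candidates that fit. Section 5 treats binary treatments, Section 6 treats normal and Poisson treatments, and Section 7 proves a stability bound. One proof is deferred to Appendix A.

## 2. A Review of the Candidate Subspaces

Let $\mathcal S(\cdot)$ denote the column space of a matrix. The central subspace $\mathcal S_{T|X}$ is the smallest subspace through which $X$ affects the distribution of $T$ (Cook, 1998). The central mean subspace $\mathcal S_{E(Y|X)}$ is the smallest through which it affects $E(Y\mid X)$ (Cook and Li, 2002). We take $\beta_T$ to be a basis of $\mathcal S_{T|X}$ and $\gamma_0$ to have full column rank, with $d,d_T\ge1$.

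**Assumption 1** *$X$ has a density that vanishes outside an open convex set $\Omega$ and is locally bounded away from zero on $\Omega$.*

**Assumption 2** *$\mathcal S(\gamma_0)\cap\mathcal S_{T|X}=\{0\}$ and $\mathcal S(\gamma_0)+\mathcal S_{T|X}=\mathcal S_{E(Y|X)}+\mathcal S_{T|X}$.*

The second part of Assumption 2 is condition (13) of Luo et al. (2024). The first part follows from their majority rule. When $d_T=1$ and $T$ is not a function of $X$, it also follows from their completeness assumption, since otherwise $a(T)-E\{a(T)\mid U\}$ would be a function of $(T,V)$ with zero conditional mean. Assumption 2 allows every row of $\gamma_0$ to be nonzero, so every instrument may be invalid.

Let $\mathcal D$ and $\mathcal U$ be the images of $\Omega$ under $(U,V)$ and $U$. Both are open and convex. Write $E(Y\mid X)=m(U,V)$, and let $\partial_e$ be the distributional derivative in $v$ along $e$. Given the first part of Assumption 2, the second says that no direction of $V$ is redundant:

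$$\partial_e m\ne0\ \text{ on }\mathcal D\qquad\text{for every nonzero }e\in\mathbb R^d. \tag{3}$$

The subspaces satisfying Assumption 2 are exactly $\mathcal S(\gamma_0+\beta_TC^\top)$, and distinct $C\in\mathbb R^{d\times d_T}$ give distinct subspaces. We say that $C$ *fits* if some function $g_C$ satisfies

$$E\{g_C(T,V+CU)\mid X\}=m(U,V). \tag{4}$$

Of $g$ and $g_C$ we require only that their conditional second moments given $X=x$ be locally integrable on $\Omega$. This includes all square integrable functions.

Let $\mathcal I$ be the set of matrices that fit. It contains $0$, and any of its members could serve as the origin. Since the model restricts $\epsilon$ only through its conditional mean, $\mathcal I$ is the sharp identified set. In each setting below, (4) determines $g_C$ almost everywhere, so $|\mathcal I|$ is the number of personalized dose-response functions that fit the data.

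## 3. Rigidity of an Ambiguous Model

In Sections 3 to 5, $T$ has $N\ge2$ levels. Let $\rho(u)\in\mathbb R^N$ be the vector of their probabilities given $U=u$, and regard $g(v)=g(\cdot,v)$ as a vector in $\mathbb R^N$. Then (4) becomes

$$\rho(u)^\top g(v)=\rho(u)^\top g_C(v+Cu)\qquad\text{for almost all }(u,v)\in\mathcal D. \tag{5}$$

We adopt a local form of completeness.

**Assumption 3** *The components of $\rho$ are linearly independent, modulo null sets, on every nonempty open subset of $\mathcal U$.*

For a binary treatment, this says that the propensity score is not constant on any open set. It implies that $g$ and $g_C$ are locally square integrable.

An *exponential polynomial* is a finite sum $\sum_\lambda e^{\lambda^\top y}A_\lambda(y)$ with complex exponents $\lambda$ and polynomials $A_\lambda$. Such functions arise from finite-dimensional translation invariant spaces (Anselone and Korevaar, 1964), and hence from many functional equations related to (5) (Laczkovich, 2004; Almira and Shulman, 2016). To obtain finite dimension without differentiating $\rho$, we borrow a compactness argument familiar from additive models (Breiman and Friedman, 1985).

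**Lemma 1** *Suppose Assumptions 1–3 hold, $C\in\mathcal I$, and $e\in\mathcal S(C)$ is nonzero. Every point in the domain of $g$ has a neighborhood on which $q(\partial_e)g=0$ for some nonzero polynomial $q$.*

**Proof** After linear changes of $u$ and of $v$, we can write $u=(u',u'')$ and $v=(v',v'')$ with $Cu=(u',0)$. Put $w'=v'+u'$. In the coordinates $(v',w',u'',v'')$, choose a product of closed balls $I\times J\times K\times L\subset\mathcal D$ whose center lies over the given point. Factors of dimension zero are omitted.

Let $\mathcal N$ be the space of pairs $(f,\tilde f)\in L^2(I)^N\times L^2(J)^N$ such that

$$\rho(w'-v',u'')^\top\{f(v')-\tilde f(w')\}=0\quad\text{almost everywhere on }I\times J\times K.$$

Put $H(y)=\int_K\rho(y,u'')\rho(y,u'')^\top du''$, which is bounded. Multiplying the equation by $\rho$ and integrating gives

$$\Big\{\int_JH(w'-v')\,dw'\Big\}f(v')=\int_JH(w'-v')\tilde f(w')\,dw'.$$

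The matrix in braces is continuous in $v'$ and positive definite by Assumption 3, so its inverse is bounded on $I$. Thus $f$ is the image of $\tilde f$ under a fixed Hilbert–Schmidt operator. The same holds with their roles exchanged. Hence $\mathcal N$ consists of fixed points of a compact operator, and it has finite dimension.

Let $\mathcal N_\infty\subseteq\mathcal N$ consist of the pairs that extend smoothly to neighborhoods of $I$ and $J$. Differentiating the equation in $v'$ with $u$ held fixed shows that $\partial_e$, applied to both members, maps $\mathcal N_\infty$ into itself. Let $q$ be the characteristic polynomial of this map.

Convolving $g$ and $g_C$ with the same smooth kernel of small support in $\mathbb R^d$ preserves (5) near the product of balls. For each $v''\in L$, the smoothed pair therefore belongs to $\mathcal N_\infty$ and is annihilated by $q(\partial_e)$. The polynomial $q$ depends on neither $v''$ nor the kernel. Shrinking the kernel gives $q(\partial_e)g=0$ in the interior of $I\times L$. □

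We now compare several candidates at once. Let $C_1=0,C_2,\ldots,C_n$ be distinct members of $\mathcal I$, where $n\ge2$, with functions $g_1=g,g_2,\ldots,g_n$. Put $R=\sum_i\mathcal S(C_i)$. For $z\in R^\perp$, define the open convex set

$$O_z=\{u:(u,z+y)\in\mathcal D\text{ for some }y\in R\}.$$

We consider only those $z$ for which $O_z$ is nonempty. If $d=1$ or $\Omega=\mathbb R^p$, then $O_z=\mathcal U$.

**Theorem 1** *Under Assumptions 1–3, the following holds for almost every $z$. Each function $y\mapsto g_i(z+y)$ on $R$ agrees, almost everywhere on its domain, with an exponential polynomial $\sum_\lambda e^{\lambda^\top y}A_{i\lambda}(y)$, where $\lambda\in R+\mathrm iR$. For every $\lambda$, almost every $u\in O_z$ and every $y\in R$,*

$$e^{\lambda^\top C_iu}\,\rho(u)^\top A_{i\lambda}(y+C_iu)\quad\text{does not depend on }i. \tag{6}$$

**Proof** Fix $i$. The spaces $\mathcal S(C_j-C_i)$ span $R$, so their union contains a basis $e_1,\ldots,e_k$ of $R$. Apply Lemma 1 with $C_i$ as the origin. The domain of $g_i$ is covered by countably many open sets, on each of which $q_l(\partial_{e_l})g_i=0$ for some nonzero polynomials $q_1,\ldots,q_k$.

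By Fubini's theorem these equations hold on almost every slice $z+R$. Solving them one coordinate at a time shows that $g_i$ is locally an exponential polynomial on the slice. Its domain there is convex, so by analytic continuation it is a single exponential polynomial.

For almost every $z$ and almost every $u\in O_z$, the functions $y\mapsto\rho(u)^\top g_i(z+y+C_iu)$ agree on an open set by (5). Their continuations agree on $R$. Comparing the terms with exponent $\lambda$ gives (6). □

In particular, when $d=1$, any $g$ that is not an exponential polynomial is identified, whatever the first stage may be.

## 4. The Number of Candidates That Fit

Let $O\subseteq\mathcal U$ be nonempty, open and convex. We say that $\rho$ has a *linear relation* on $O$ if, almost everywhere on $O$,

$$\rho(u)^\top Mu=\rho(u)^\top a\qquad\text{for some nonzero }M\in\mathbb R^{N\times d_T}\text{ and some }a\in\mathbb R^N. \tag{7}$$

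It has an *exponential relation* on $O$ if, almost everywhere on $O$,

$$\rho(u)^\top a=e^{b^\top u}\rho(u)^\top\tilde a\qquad\text{for some nonzero }b\in\mathbb C^{d_T}\text{ and nonzero }a,\tilde a\in\mathbb C^N. \tag{8}$$

For $d_T=1$, these express $U$ or $e^{bU}$ as a ratio of conditional means of two functions of the treatment.

**Theorem 2** *Suppose Assumptions 1–3 hold.*

*(i) If $\rho$ has no linear relation on any $O$, then $|\mathcal I|\le N^d$.*

*(ii) If $\rho$ has no relation of either kind on any $O$, then $\mathcal I=\{0\}$.*

*(iii) If $d=d_T=1$, then for any $\rho$, either $|\mathcal I|\le N$ or $\mathcal I=\mathbb R$. In the latter case $g$ is a polynomial in $v$ of degree less than $N$.*

*When $d=1$ or $\Omega=\mathbb R^p$, it suffices in (i) and (ii) to exclude relations on $O=\mathcal U$.*

**Proof** Take $C_1,\ldots,C_n$ as in Theorem 1, and discard the exceptional slices. Call $\lambda$ *active* if $A_{1\lambda}\ne0$ on some remaining slice. By (6) and Assumption 3, the polynomials $A_{1\lambda},\ldots,A_{n\lambda}$ on a given slice either all vanish or all have the same degree.

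*Step 1: for an active $\lambda$, the vectors $C_i^\top\lambda$ take at most $N$ values.* Choose a monomial of top degree with a nonzero coefficient $a_1$ in $A_{1\lambda}$. Let $a_i$ be its coefficient in $A_{i\lambda}$. Translation does not change the terms of top degree, so (6) gives

$$e^{-\lambda^\top C_iu}\rho(u)^\top a_1=\rho(u)^\top a_i\quad\text{on }O_z. \tag{9}$$

The function $\rho^\top a_1$ is nonzero on a set of positive measure, and distinct exponentials are linearly independent on any such set. The right sides of (9) lie in a space of dimension $N$, which proves the claim. Note also that (9) is an exponential relation whenever $C_i^\top\lambda\ne0$.

*Step 2: without a linear relation, for any $i\ne j$ some active $\lambda$ has $C_i^\top\lambda\ne C_j^\top\lambda$.* Suppose not, and put $C=C_j-C_i$. On each slice, (6) becomes

$$\rho(u)^\top A_{i\lambda}(y)=\rho(u)^\top A_{j\lambda}(y+Cu).$$

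Suppose that $A_{i\lambda}$ has degree $D\ge1$ on some translate $y_0+\mathcal S(C)$. Then $A_{j\lambda}$ has the same degree there. Taking $D-1$ suitable derivatives along $\mathcal S(C)$, we obtain

$$\rho(u)^\top(a+By)=\rho(u)^\top\{\tilde a+\tilde B(y+Cu)\},\qquad y\in\mathcal S(C),$$

with $BC\ne0$. Assumption 3 gives $BC=\tilde BC$, and then $\rho^\top BCu=\rho^\top(a-\tilde a)$. The real or the imaginary part of this identity is a linear relation, which is excluded.

Thus every $A_{i\lambda}$ is constant along $\mathcal S(C)$. So is every active exponential, because $C^\top\lambda=0$. Hence $g_i$, and therefore $m$, is constant along $\mathcal S(C)$, contrary to (3).

*Step 3: proof of (i) and (ii).* Choose at most $d$ active exponents that span all the others. By Step 2, the values $C_i^\top\lambda$ at these exponents determine $i$. Step 1 gives $n\le N^d$. Without an exponential relation all these values are zero, so $n\ge2$ is impossible. Only relations on the sets $O_z$ were used, which proves the last sentence of the theorem.

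*Step 4: proof of (iii).* Suppose $|\mathcal I|>N$. By Step 1 no nonzero exponent is active, so $g$ and every $g_c$ are polynomials. Let $g$ have degree $D$ and leading coefficient $a$, and let $\mathcal P$ be the span of the components of $\rho$. Then $c$ fits exactly when every coefficient of $\rho(u)^\top g(w-cu)$, as a polynomial in $w$, belongs to $\mathcal P$.

The coefficient of $w^{D-j}$ is a polynomial in $c$ of degree $j$, with leading coefficient $\binom Dj(-u)^j\rho(u)^\top a$. Modulo $\mathcal P$ it has more than $N$ roots, so it vanishes identically when $j\le\min(D,N)$. The functions $u^j\rho^\top a$ for these $j$ therefore lie in $\mathcal P$. They are linearly independent, so $D<N$. Consequently all the coefficients vanish modulo $\mathcal P$ for every $c$, and $\mathcal I=\mathbb R$. □

The next theorem shows that neither the hypotheses nor the bound can be improved.

**Theorem 3** *Suppose Assumptions 1 and 3 hold and $p\ge2d_T$. The following models can be chosen to satisfy Assumption 2.*

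*(i) If $\rho$ has a linear relation on $\mathcal U$, there is an outcome model for which $\mathcal I$ contains a line.*

*(ii) If $\rho$ has an exponential relation on $\mathcal U$, there is an outcome model for which $|\mathcal I|\ge2$.*

*(iii) Let $d_T=1$ and $\rho_k(u)=e^{-s_ku}/\sum_le^{-s_lu}$, where $s_1=0,s_2,\ldots,s_N$ are distinct real numbers. There is no linear relation, and for each $d<p$ there is an outcome model with $\mathcal I=\{s_1,\ldots,s_N\}^d$.*

**Proof** In each case we take any $\gamma_0$ such that $(\beta_T,\gamma_0)$ has full column rank, and we specify $g$.

For (i), let $d$ be the rank of $M$ and factor $M=BC$ through $\mathbb R^d$. Put $g(v)=Bv$. Then $sC$ fits for every real $s$, with function $Bw-sa$. Condition (3) holds because $B$ is injective.

For (ii), let the rows of $C$ be a basis of the span of $\operatorname{Re}b$ and $\operatorname{Im}b$, and write $b=C^\top\lambda$. Multiply $a$ and $\tilde a$ by a common scalar so that $\operatorname{Re}a\ne0$. The functions $g(v)=\operatorname{Re}(ae^{\lambda^\top v})$ and $g_C(w)=\operatorname{Re}(\tilde ae^{\lambda^\top w})$ satisfy (5). Condition (3) holds because $\lambda^\top e\ne0$ for every nonzero real $e$.

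For (iii), the functions $e^{-s_ku}$ and $ue^{-s_ku}$ are linearly independent, which rules out (7). Put $g(t,v)=\mathbf 1(t=1)\sum_{j=1}^de^{v_j}$, which satisfies (3). The vector $(s_{k_1},\ldots,s_{k_d})$ fits, with function $\sum_j\mathbf 1(t=k_j)e^{w_j}$. By Theorem 2(i), no other vector does. □

For an analytic $\rho$, a relation on any open set extends to $\mathcal U$. The two theorems therefore give an exact criterion.

**Corollary 1** *Suppose Assumptions 1 and 3 hold, $p\ge2d_T$, and either $\rho$ is real analytic or $\Omega=\mathbb R^p$. Then $\mathcal I$ is finite for all outcome models satisfying Assumption 2 if and only if $\rho$ has no linear relation on $\mathcal U$. It is a single point for all such models if and only if $\rho$ has neither relation on $\mathcal U$.*

## 5. Binary Treatments

Let $T\in\{0,1\}$ and $F(u)=P(T=1\mid U=u)$. The exceptional links are described by the Riccati equation with constant coefficients,

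$$h'=k_0+k_1h+k_2h^2. \tag{10}$$

Möbius transformations preserve this class of equations. By separation of variables, a nonconstant function $h(s)$ solves one of them exactly when it is a Möbius transform of $s$ or of $e^{\lambda s}$, with $\lambda\ne0$ complex.

**Theorem 4** *Suppose $T$ is binary and Assumptions 1–3 hold.*

*(i) A relation holds on $O$ if and only if $F$ is a ratio of two affine functions on $O$, or $F(u)=h(\theta^\top u)$ on $O$ for a real vector $\theta$ and a solution $h$ of (10).*

*(ii) Let $\Omega=\mathbb R^p$. Then $\mathcal I=\{0\}$ unless $d_T=1$ and $F(u)=k_-+(k_+-k_-)/(1+e^{-\alpha-\theta u})$ for some constants. If $E(Y\mid X)$ is bounded, then $\mathcal I=\{0\}$ without exception.*

*(iii) Let $d=d_T=1$ and $F(u)=e^u/(1+e^u)$. Then $\mathcal I=\{0\}$ unless, after rescaling $V$,*

$$g(0,v)=\alpha_0+a_0e^{-v},\qquad g(1,v)=\alpha_1+a_1e^{v}.$$

*In that case $\mathcal I=\{0,1\}$, and the second function is*

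$$\tilde g(0,w)=\alpha_0+a_1e^{w},\qquad\tilde g(1,w)=\alpha_1+a_0e^{-w}.$$

**Proof** (i) Relation (7) reads $(1-F)\ell_0+F\ell_1=0$ for affine functions $\ell_0,\ell_1$ that are not both constant. Since $F$ is nonconstant, this is equivalent to $F$ being a ratio of affine functions.

In (8), the vectors $a$ and $\tilde a$ cannot be proportional, since $\rho^\top\tilde a$ would then vanish almost everywhere. Thus $F=\mathcal M(e^{b^\top u})$ for a Möbius transformation $\mathcal M$. Since $F$ is real, $e^{b^\top u}$ ranges within a circle or a line. This forces $b$ to be real or purely imaginary, as otherwise the range contains an arc of a logarithmic spiral. Hence $F=h(\theta^\top u)$ with $h$ solving (10). Conversely, clearing denominators in a Möbius transform of $\theta^\top u$ or $e^{\lambda\theta^\top u}$ gives (7) or (8).

(ii) Only relations on $\mathcal U=\mathbb R^{d_T}$ matter. A bounded ratio of affine functions on this space is constant, so there is no linear relation. In an exponential relation $b$ cannot be imaginary, since $\mathcal M$ would map the whole unit circle into $[0,1]$. So $b$ is real, and $\mathcal M$ maps $(0,\infty)$ into $[0,1]$. It is then a real Möbius transformation with a negative pole. This gives the stated form of $F$, and $d_T=1$ by the minimality of the central subspace.

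If some $C\ne0$ fits, Steps 1 and 2 of Theorem 2 give an active $\lambda$ for which $b=C^\top\lambda$ is the exponent of a relation. As $b$ is real and nonzero, $\operatorname{Re}\lambda\ne0$. But a bounded $m$ makes $g$ essentially bounded, because

$$g(v)=\Big(\int_K\rho\rho^\top du\Big)^{-1}\int_K\rho(u)\,m(u,v)\,du$$

for any ball $K$. We may discard at the outset the null set of slices on which the bound fails. A bounded exponential polynomial has only imaginary exponents, so we have a contradiction.

(iii) Suppose $c\ne0$ fits with function $\tilde g$, and rescale so that $c=1$. By Theorem 1, $g$ and $\tilde g$ are analytic. With $w=v+u$, equation (5) becomes

$$e^vg(0,v)+e^wg(1,v)=e^v\tilde g(0,w)+e^w\tilde g(1,w).$$

The operator $\partial_v(\partial_v-1)$, with $w$ held fixed, annihilates the right side. It therefore annihilates both $e^vg(0,v)$ and $g(1,v)$, which gives the form of $g$. Substitution verifies $\tilde g$. By (3), $g$ is not a polynomial, so Theorem 2(iii) excludes a third candidate. □

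Suppose a link is nonconstant, analytic and bounded on the real line. If it solves (10) on an interval, it does so everywhere, and the proof of (ii) shows that it is logistic. Hence the probit, complementary log-log and Cauchy links identify every personalized dose-response function. This holds for every $d$ and however small $\Omega$ is.

## 6. Normal and Poisson Treatments

We now let $d_T=1$ and suppose that $T$ has distribution $Q_{h(u)}$ given $U=u$. Here $Q_\mu$ is either $N(\mu,\sigma^2)$ with fixed $\sigma>0$ or the Poisson distribution with mean $\mu>0$. These families are complete, so $C$ again determines $g_C$. We assume that $h$ is nonconstant and extends to a meromorphic function on $\mathbb C$ with no pole in $\mathcal U$. This covers rational, trigonometric, exponential, logistic and probit mean functions.

The compactness argument of Lemma 1 is no longer available. Its role is taken by the following lemma, proved in Appendix A.

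**Lemma 2** *Let $I,J$ be open real intervals such that $J-I$ contains no pole of $h$. Let $G(\cdot,v)$ and $\tilde G(\cdot,w)$ be entire for each $v\in I$ and $w\in J$, and suppose that*

$$G\{h(w-v),v\}=\tilde G\{h(w-v),w\}\quad\text{on }I\times J.$$

*For each $u$ that is not a pole, $v\mapsto G\{h(u),v\}$ extends to an entire function. If any of these functions is nonconstant, then $h$ solves (10) or*

$$h(u)=k_0+k_1(u-u_0)^{-2}. \tag{11}$$

**Theorem 5** *In this setting, suppose Assumption 1 holds and $p\ge2$. Then $\mathcal I=\{0\}$ for all outcome models satisfying Assumption 2 if and only if $h$ neither solves (10) nor has the form (11).*

**Proof** Suppose $C\ne0$ fits, and choose coordinates in which $C$ is the first unit vector. Put $G(\mu,v)=\int g(t,v)Q_\mu(dt)$, and define $\tilde G$ from $g_C$ in the same way. In both families, $L_\mu=dQ_\mu/dQ_{\mu_0}$ extends to an entire function of $\mu$ with values in $L^2(Q_{\mu_0})$.

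Fix a point of $\mathcal D$. By Fubini's theorem there is a $\mu_0$ such that $\|g(\cdot,v)\|_{L^2(Q_{\mu_0})}$ is square integrable in $v$ near that point. Thus $G(\cdot,v)$ is entire for almost every such $v$, and $|G(\mu,v)|\le\|g(\cdot,v)\|\,\|L_\mu\|$. The same reasoning applies to $\tilde G$.

Convolve both functions in their second argument with a smooth kernel of small support. They become jointly continuous and remain entire in $\mu$. The identity $G\{h(u),v\}=\tilde G\{h(u),v+Cu\}$ then holds everywhere on a fixed neighborhood of the point. Freeze $v_2,\ldots,v_d$ and apply Lemma 2. If $h$ has neither exceptional form, the smoothed $m$ does not depend on $v_1$ there. Shrinking the kernel and varying the point gives $\partial_Cm=0$, contrary to (3).

Conversely, suppose $h$ solves (10). The vector $(1,h)^\top=E\{(1,T)^\top\mid U\}$ satisfies (7) or (8) in place of $\rho$. The constructions in Theorem 3 then give an ambiguous model with $d=1$ and $g$ affine in $t$.

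Finally, suppose (11) holds. Its constants are real because $h$ is real on $\mathcal U$. The function

$$\Psi(\mu,v)=\cos\big[2\pi v\{(\mu-k_0)/k_1\}^{1/2}\big]$$

is entire in $\mu$ and is $O(e^{|\mu|})$, locally uniformly in $v$. In the normal and Poisson cases respectively, put

$$g(t,v)=E\,\Psi(t+\mathrm i\sigma Z,v),\qquad g(t,v)=\sum_{j=0}^t\binom tj\partial_\mu^j\Psi(0,v),$$

where $Z$ is standard normal. These functions are real and grow at most exponentially in $|t|$. They satisfy $\int g(t,v)Q_\mu(dt)=\Psi(\mu,v)$, by the mean value property in the first case and by $E\binom Tj=\mu^j/j!$ in the second. Hence $m(u,v)=\cos\{2\pi v/(u-u_0)\}$. This satisfies (3) and is unchanged when $v$ is replaced by $v+u-u_0$. So $c=1$ fits, with function $g(t,w-u_0)$. □

The inverse square is an exception of a new kind. Under (11), the conditional mean of every square integrable function of $T$ continues to an even function of $u-u_0$. No ratio of such means equals $u$ or $e^{bu}$, so the criterion of Section 4 does not extend unchanged to infinitely many levels.

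The simulation models of Luo et al. (2024) with continuous $X$ illustrate these results. In their Models 2 and 3, $h$ is a sine function, so $\mathcal I=\{0\}$ by Theorem 5. In Models 4 and 5, $h$ is linear, but $m$ is a function of $u$ plus $|v+1|$. Smoothing this kink with a kernel of small support does not make it analytic, so the first assertion of Lemma 2 again gives $\mathcal I=\{0\}$. Among their five models with $d_T=1$, only the linear Model 1 needs the majority rule for identification.

## 7. Stability of the Identified Set

A finite identified set would be of little use if distant candidates fitted almost perfectly. We return to a treatment with $N$ levels, and suppose that $\Omega$ is bounded and $\|g(v)\|\le B$. Define

$$\delta(C)=\inf_f\big\|m(u,v)-\rho(u)^\top f(v+Cu)\big\|_{L^2(\mathcal D)},$$

where $f:\mathbb R^d\to\mathbb R^N$ ranges over the measurable functions with $\|f\|\le B$.

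**Theorem 6** *Suppose Assumptions 1–3 hold and $\rho$ has no linear relation on any $O$. For each compact set $\mathcal K$ of matrices, there is a $\kappa>0$ such that $\delta(C)\ge\kappa\operatorname{dist}(C,\mathcal I)$ on $\mathcal K$.*

**Proof** Otherwise there are $C_j\notin\mathcal I$ with $C_j\to C$ and $\delta(C_j)=o\{\operatorname{dist}(C_j,\mathcal I)\}$. Take near minimizers $f_j$ and a weak-star limit $f$ along a subsequence. For $\chi\in C_c(\mathcal D)$, the functions $w\mapsto\int\chi(u,w-C_ju)\rho(u)\,du$ converge in $L^1$. Testing against $\chi$ therefore shows that $C$ fits with function $f$. Take this $C$ as the origin. Then $\delta(C_j)=o(\|C_j\|)$, and we may assume $C_j/\|C_j\|\to A\ne0$.

Let $O\times W$ be a product of balls with closure in $\mathcal D$. Let $\phi\in C_c^\infty(W)$, and let $\psi\in L^2(O)$ be orthogonal to the components of $\rho$. For large $j$, the function $\psi(u)\phi(v+C_ju)$ is supported in $\mathcal D$ and is orthogonal to every function of the form $\rho(u)^\top f(v+C_ju)$. Its inner product with $m$ is therefore $o(\|C_j\|)$. The inner product of $\psi(u)\phi(v)$ with $m$ is zero. Subtracting, dividing by $\|C_j\|$ and passing to the limit gives

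$$\int_O\psi(u)\,\rho(u)^\top Mu\,du=0,\qquad M=\int g(v)\nabla\phi(v)^\top A\,dv.$$

Since $\psi$ is arbitrary, $\rho^\top Mu$ lies in the span of the components of $\rho$ on $O$. Hence $M=0$. As this holds for all $W$ and $\phi$, the function $g$ is constant along $\mathcal S(A)$, contrary to (3). □

Suppose the dimension reduction subspaces are given, and compute $\hat\delta$ from estimates $\hat m$ and $\hat\rho$. Then $|\hat\delta-\delta|\le\eta$, where $\eta=\|\hat m-m\|_2+B\|\hat\rho-\rho\|_2$. If $\mathcal K$ contains the true candidate, any matrix that minimizes $\hat\delta$ over $\mathcal K$ to within $\eta$ lies within $3\eta/\kappa$ of $\mathcal I$. Under Theorem 2(ii), the subspace is thus recovered at the rate of the two regressions, with no sparsity penalty.

Our results rely on the exact index structure of (1) and on a continuous $X$, so they do not apply directly to discrete genotypes. The constant $\kappa$ can be small when the model is close to an ambiguous one. For treatments with infinitely many levels, we have classified only the families of Section 6.

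## Appendix A. Complementary Proofs

The proof of Lemma 2 uses three published results.

**(F1)** Let $I,J$ be open real intervals and $M$ a closed analytic curve in $\mathbb C^2$, possibly empty or reducible. Suppose a function on $\{(I\times\mathbb C)\cup(\mathbb C\times J)\}\setminus M$ is holomorphic in $w$ for each $v\in I$ and in $v$ for each $w\in J$. Then it extends holomorphically to $\mathbb C^2\setminus M$. This is a special case of the main theorem of Jarnicki and Pflug (2003).

**(F2)** A meromorphic function on $\mathbb C$ that takes each of three distinct values $O(\log r)$ times in $|u|\le r$ has order zero. This follows from Nevanlinna's second main theorem (Hayman, 1964, Chapter 2).

**(F3)** The derivative of a transcendental meromorphic function of order less than one has infinitely many zeros (Eremenko et al., 1994).

**Proof of Lemma 2** Let $M$ be the set of $(v,w)$ such that $w-v$ is a pole of $h$. The two sides of the assumed identity together define a function to which (F1) applies. Writing $u=w-v$, we obtain a function $\Phi(u,v)$, holomorphic for all $v\in\mathbb C$ and all $u$ other than the poles, such that

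$$\Phi(u,v)=G\{h(u),v\}\ \ (v\in I),\qquad\Phi(u,w-u)=\tilde G\{h(u),w\}\ \ (w\in J).$$

This proves the first assertion. If $h(u_1)=h(u_2)\ne\infty$, the identity theorem gives both $\Phi(u_1,\cdot)=\Phi(u_2,\cdot)$ and $\Phi(u_1,\cdot-u_1)=\Phi(u_2,\cdot-u_2)$. Hence

$$h(u_1)=h(u_2)\ne\infty\quad\Longrightarrow\quad u_2-u_1\text{ is a period of }\Phi(u_1,\cdot). \tag{12}$$

Assume from now on that $\partial_v\Phi\not\equiv0$. The set $E$ of poles and of points $u$ for which $\Phi(u,\cdot)$ is constant is countable. The periods of a nonconstant entire function form a trivial or infinite cyclic group. By (12), the fiber of $h$ through any $u\notin E$ therefore lies on a line.

*Step 1: $h'$ has no zeros.* Suppose $h'(u_*)=0$. Near $u_*$ there is a holomorphic map $u\mapsto u+\ell(u)$ that preserves $h$, with $\ell(u_*)=0$ and $\ell\not\equiv0$. Write $\partial_v\Phi=(u-u_*)^kH(u,v)$ with $H(u_*,\cdot)\not\equiv0$. By (12),

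$$\int_0^1H\{u,v+s\ell(u)\}\,ds=0$$

for $u\ne u_*$ near $u_*$. Letting $u\to u_*$ gives $H(u_*,\cdot)\equiv0$, a contradiction.

*Step 2: rational $h$.* Let $k$ be the degree. If $k=1$, then $h$ solves (10). If $k\ge2$, the total ramification on the sphere is $2k-2$ by the Riemann–Hurwitz formula. By Step 1, it occurs only at the poles and at infinity. The poles contribute at most $k-1$ in total, and so does any single point. Hence there is one finite pole, of order $k$, and infinity is totally ramified. That is, $h=k_0+k_1(u-u_0)^{-k}$. The fibers are regular $k$-gons, and collinearity forces $k=2$.

*Step 3: if $h$ is transcendental, every local holomorphic map that preserves $h$ is a translation.* Suppose instead that $h\{u+\ell(u)\}=h(u)$ on a disc $\Delta$ free of poles, with $\ell$ nonconstant. Fix $u_*\in\Delta\setminus E$ with $\ell(u_*)\ne0$, and let $u^*$ be any point of its fiber.

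By Step 1, a local holomorphic map $\varphi$ preserving $h$ sends $u_*$ to $u^*$. By (12), the holomorphic function $\{\varphi(u)-u\}/\ell(u)$ is real outside $E$, so it equals a real constant $t$. Thus $\varphi=u+t\ell(u)$, and this map preserves $h$ on all of $\Delta$.

Choose a small closed disc $\Delta_0\subset\Delta$ about $u_*$ on which $h$ is injective, and $\varepsilon>0$ such that $|\ell-\ell(u_*)|\ge2\varepsilon$ on its boundary. Neither choice depends on $u^*$. For large $|t|$, we have $|\varphi-u^*|\ge\varepsilon|t|$ on the boundary. By Rouché's theorem, $\varphi(\Delta_0)$ contains the open disc of radius $\varepsilon|t|$ about $u^*$. That disc contains no other point of the fiber, because $h\circ\varphi=h$ is injective on $\Delta_0$.

The points $u^*=u_*+t\ell(u_*)$ of the fiber are therefore at least geometrically spaced along a line, and only $O(\log r)$ of them lie in $|u|\le r$. This holds for uncountably many values $h(u_*)$. By (F2), $h$ has order zero, and then (F3) contradicts Step 1.

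*Step 4: conclusion for transcendental $h$.* By Steps 1 and 3, two points with the same finite value differ by a period of $h$. Picard's theorem shows that a nonzero period exists, and (12) shows that the group of periods is cyclic. Hence $h(u)=\mathcal M(e^{\lambda u})$, where $\mathcal M$ is meromorphic on $\mathbb C\setminus\{0\}$ and takes each finite value at most once. By Picard's theorem again, $\mathcal M$ has no essential singularity at $0$ or $\infty$. It is therefore a Möbius transformation, and $h$ solves (10). □
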